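# The Price of Hustling in Discounted 2×2 Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who does not know her opponent's execution skill can still secure, in the long run, the value she would obtain if she knew it. We ask how much she must lose when payoffs are discounted by a factor $\delta\to1$, focusing on $2\times2$ zero-sum games in which her safety strategy depends on that skill. If her safety strategy against a perfect opponent pays the same against both of his actions, the optimal worst-case loss is $(c^*+o(1))\,\sigma\sqrt{1-\delta}$. Here $\sigma$ is a scale read off the payoff matrix, and $c^*\approx0.258$ is explicit. Without the equal-payoff assumption, we show that hustling raises the leading term of the optimal loss exactly when her stake against weak opponents is more than twice her stake against strong ones.

## 1 Introduction

A pool player watches a stranger miss several shots. If he is a poor player, she should raise the stakes soon, since waiting costs her money. If he is missing on purpose, raising the stakes is just what he wants.

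Archibald and Shoham [2011] modeled this situation as a repeated zero-sum game. They gave a hustle-proof strategy, whose limiting average payoff is at least the value of the game with known skill, and they left discounted payoffs as a direction for further work. Under discounting, early mistakes are never averaged away. Optimal no-regret learning [Gravin *et al.*, 2016] bounds their cost by a multiple of $\sqrt{1-\delta}$. It does not tell us the least possible cost, or whether any of that cost is due to deception.

We address both questions for $2\times2$ games. Our main result is a lower bound, together with a strategy that matches its leading constant. It covers the case analyzed by Archibald and Shoham, in which the player's cautious strategy makes her payoff independent of the opponent's action. The result extends to the highest skill threshold of a class of larger games. We then characterize the $2\times2$ games in which hustling adds to the leading term of the loss, and close with related work and open cases.

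## 2 Defining the price of hustling

Unknown skill is costly for two reasons. First, even an opponent who aims the same way in every round must be observed for a while before his skill can be estimated. Second, an opponent may vary his aim in order to manipulate the estimate.

To separate these costs we compare two worst cases. In one, the opponent may do anything his skill permits. In the other, he must use a single mixed action throughout. The uninformed player chooses her best strategy for each case, so a gap between the two is a cost of deception that she cannot avoid.

The gap turns out to depend on stakes. A hustler pays for his deliberate misses at a low stake and collects at a high one. If the low stake is zero, deception is free. If it is close to the high stake, deception costs more than it returns.

## 3 Games with a skill threshold

### 3.1 Preliminaries

Two players repeat a known $2\times2$ zero-sum game and observe all past actions. Player 1 has perfect execution skill. Player 2 has a skill level $x\in[\frac12,1]$ that only he knows. After each history he may use any mixed action that gives each pure action probability at most $x$.

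Let $v(x)$ be player 1's value in the one-shot game with known $x$. A *safety strategy* for $x$ is a mixed action that guarantees her this value.

**Definition 3.1.** *Let $u_t$ be player 1's payoff in round $t$. Her* loss *against an opponent of skill $x$ is*
$$v(x)-(1-\delta)\sum_{t\ge1}\delta^{t-1}\,\mathbb E[u_t].$$
*The* price of hustling *$H(\delta)$ is the infimum, over her strategies, of the supremum of this loss over all $x$ and all strategies allowed at $x$. The* stationary price *$H^\circ(\delta)$ is defined in the same way, with player 2 using the same mixed action in every round.*

### 3.2 Modeling strategies as stakes

If one mixed action is a safety strategy for every $x$, both prices are zero. Otherwise we say that the game *has a threshold*.

**Lemma 3.2.** *In a game with a threshold there are a column $R$, numbers $\bar v$ and $q\in(\frac12,1)$, and an interval $[s_{\min},s_1]$ of* stakes *that indexes player 1's mixed actions. Stake $s$ pays $\bar v+s(q-y)$ when $R$ has probability $y$. Moreover $s_0:=\max(s_{\min},0)<s_1$, and*
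$$v(x)=\bar v+\max\{s_0(q-x),\,s_1(q-x)\}.$$

*Proof.* Neither row weakly dominates the other, so their payoff lines cross at some $y=q\in(0,1)$. Label the columns so that $q\ge\frac12$. Mixtures of the rows give the stated lines.

A stake $s\ge0$ guarantees $\bar v+s(q-x)$. A stake $s\le0$ guarantees $\bar v+s(q-1+x)$, which is nondecreasing in $s$. If $s_1\le0$, then $s_1$ would always be a safety strategy. Hence $s_1>0$ and a best stake lies in $[s_0,s_1]$. Finally, $q=\frac12$ would make $s_0$ always a safety strategy. □

So player 1 wants the high stake $s_1$ when $x<q$ and the low stake $s_0$ when $x>q$. Define
$$\nu=\sqrt{q(1-q)},\qquad \sigma=(s_1-s_0)\nu,\qquad \rho=\frac{s_0}{s_1-s_0}.$$

| Game | Row $U$ | Row $D$ | $q$ | $s_0$ | $s_1$ |
|---|---|---|---|---|---|
| (a) | $1,\ 3$ | $4,\ 2$ | $3/4$ | 0 | 2 |
| (b) | $3,\ -1$ | $6,\ -2$ | $3/4$ | 4 | 8 |
| (c) | $3,\ -1$ | $9,\ -3$ | $3/4$ | 4 | 12 |

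Figure 1: Player 1's payoffs against columns $L,R$ in three games. Game (a) is the example of [Archibald and Shoham, 2011].

### 3.3 Rescaling the game

Put $h=\sqrt{1-\delta}$. Write the stake in round $t$ as $s_0+a_t(s_1-s_0)$, so that $a_t$ is bounded and $a_t\le1$. Let
$$\xi_t=\frac{q-1\{R\text{ is played in round }t\}}{\nu},\qquad \mu_t=\frac{\mathbb E[\xi_t\mid\text{past}]}{h},\qquad \theta=\frac{q-x}{\nu h}.$$
We call $\mu_t$ the opponent's *drift* and $\theta$ his *deficit*. His skill forces $\mu_t\ge\theta$. Conversely, for fixed $\theta$ and $K$, all drifts in $[\theta,K]$ are allowed once $h$ is small. For bounded drifts, $\mathbb E[\xi_t^2\mid\text{past}]=1+O(h)$.

Write $\langle Y_t\rangle=h^2\sum_t\delta^{t-1}\mathbb E[Y_t]$ for a discounted average. By Lemma 3.2, the loss divided by $\sigma h$ is
$$\mathcal L=\big\langle\,\theta^+-a_t\mu_t-\rho(\mu_t-\theta)\,\big\rangle. \tag{1}$$

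The opponents in our lower bounds ignore player 1's realized actions. Against them we may average over her own randomization and treat $a_t$ as a fixed function of player 2's past actions. This function does not depend on which of these opponents she faces.

## 4 The exact price when the low stake is zero

In this section $s_0=0$, so $\rho=0$. For $z>0$ let
$$I(z)=2\int_z^\infty(t-z)e^{-t^2}dt,\qquad m(z)=e^{z^2}I(z).$$
For $0<\alpha<1$ let
$$C(\alpha)=\sqrt{\frac\alpha2}\left[\frac{2-2\alpha}{2-\alpha}\left(1+(1-\alpha)\,m\!\left(\frac{2-\alpha}{\sqrt{2\alpha}}\right)\right)\right]^{1/\alpha},\qquad c^*=\sup_{0<\alpha<1}C(\alpha).$$

**Theorem 4.1.** *In every $2\times2$ game with a threshold and $s_0=0$,*
$$H(\delta)=(c^*+o(1))\,\sigma\sqrt{1-\delta}\qquad\text{as }\delta\to1.$$

Numerically $c^*\approx0.258$, attained near $\alpha=0.44$. The price in game (a) is thus about $0.223\sqrt{1-\delta}$. The proofs do not use these approximate values.

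### 4.1 Preliminaries

Differentiation gives $I-zI'=\frac12I''=e^{-z^2}$, and hence $m'=2zm+(m-1)/z$. Substituting $t=z\sqrt{1+2r}$ and integrating by parts gives
$$m(z)=\int_0^\infty e^{-2z^2r}(1+2r)^{-3/2}dr=\mathbb E\,\frac1{2z^2+\chi},$$
where $\chi$ is chi-squared with three degrees of freedom. Since $\mathbb E\chi=3$ and $\mathbb E\chi^{-1}=1$, Jensen's inequality yields
$$\frac1{2z^2+3}\le m(z)\le\frac1{2z^2+1}. \tag{2}$$
Together with $\log(1+r)\le r$, this shows that
$$C(\tfrac12)\ge\tfrac{512}{2025}>\tfrac14,\qquad C(\alpha)\le\sqrt{\alpha/2}\;e^{-1/(2-\alpha)^2}. \tag{3}$$

#### The bankroll

Given any strategy of player 1 and a number $U_1$, put $\zeta_t=a_t\xi_t$ and define her *bankroll* by
$$U_{t+1}=(U_t+h\zeta_t)/\delta.$$
Then $\delta^TU_{T+1}=U_1+h\sum_{t\le T}\delta^{t-1}\zeta_t$. Her rescaled gain is $\Gamma=h\sum_t\delta^{t-1}\mathbb E\zeta_t$, and (1) reads $\mathcal L=\theta^+-\Gamma$.

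#### A potential function

Fix $b>0$, and put $\kappa=1/(2b^2)$ and $a(u)=\min(1,u/b)$. We build a function $V_\theta(u)$ that approximates $u+\Gamma$ when player 1 starts from bankroll $u$, bets $a(U_t)$, and faces constant drift $\theta>0$.

Let $\alpha\in(0,1)$ be the unique solution of
$$\theta=b(1-\alpha)(1/\alpha+\kappa). \tag{4}$$
Set $z=b+\theta$, and define
$$A=\frac{z}{1+\kappa\alpha(1-\alpha)m(z)},\qquad B=\kappa\alpha(1-\alpha)Ae^{z^2},$$
$$V_\theta(u)=\begin{cases}A\,(u/b)^\alpha,&0<u\le b,\\ u+\theta-B\,I(u+\theta),&u\ge b.\end{cases}$$

**Lemma 4.2.** *The function $V=V_\theta$ is twice continuously differentiable, with $V'\ge1$, $V''<0$ and $V(u)-u$ bounded. It satisfies*
$$V=\big(u+a(u)\theta\big)V'+\tfrac12a(u)^2V''. \tag{5}$$
*For fixed $K$ and $M$, uniformly over $u>0$, $|\zeta|\le Ku$ and $0<\theta\le M$,*
$$\delta V\!\left(\frac{u+h\zeta}{\delta}\right)-V(u)=h\zeta V'(u)+h^2\Big[uV'(u)+\tfrac12\zeta^2V''(u)-V(u)\Big]+O(h^3). \tag{6}$$

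*Proof.* Equation (5) holds on the first piece by (4), and on the second because $I=zI'+\frac12I''$. By (4), $\alpha z/b=1+\kappa\alpha(1-\alpha)$. With $I-zI'=e^{-z^2}$, this shows that the values and first derivatives of the pieces agree at $b$. By (5), so do their second derivatives. Both pieces have $V''<0$, and as $u\to\infty$ we have $V'\to1$ and $V-u\to\theta$. This proves the first claims.

Equation (6) holds without error for the linear function $u$, so it suffices to prove it for $W=V-u$. The quantities $u^2W''(u)$ and, away from $b$, $u^3W'''(u)$ are bounded uniformly in $u$ and $\theta\le M$. The argument of $W$ changes by $(h\zeta+h^2u)/\delta=O(hu)$. Taylor's theorem now gives (6). □

Whenever the bankroll stays positive, the boundedness of $V-u$ gives
$$U_1+\Gamma=\lim_{T\to\infty}\delta^T\,\mathbb EV(U_{T+1})=V(U_1)+\sum_t\delta^{t-1}\,\mathbb E\big[\delta V(U_{t+1})-V(U_t)\big]. \tag{7}$$

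### 4.2 The lower bound

A perfect player can produce any history and then stop giving anything away. Player 1 must therefore stay solvent along every history, including those that a weak player would almost never produce. This limits how quickly she can profit from a player who really is weak.

**Proposition 4.3.** $\liminf_{\delta\to1}H(\delta)/(\sigma h)\ge c^*$.

*Proof.* Fix $\alpha\in(0,1)$, and take $b=\sqrt{\alpha/2}$ and $\theta=(1-\alpha)/b$. These satisfy (4), with $\kappa=1/\alpha$ and $z=(2-\alpha)/\sqrt{2\alpha}$. Thus $C(\alpha)=b(\theta/A)^{1/\alpha}$. Since $C(\alpha)<b$ by (3), the function $V=V_\theta$ satisfies $V(C(\alpha))=\theta$.

We claim that
$$(u+a\theta)V'(u)+\tfrac12a^2V''(u)\le V(u)\qquad\text{for all }u>0,\ a\le1. \tag{8}$$
The left side is a concave quadratic in $a$ with its peak at $-\theta V'/V''$. For $u\le b$ the peak is at $\theta u/(1-\alpha)=u/b$. For $u\ge b$, the function $\theta V'+V''$ vanishes at $b$ and has derivative $-(\theta+2u)V''>0$, so the peak is at or above 1. In both cases the best $a\le1$ is $a(u)$, and (8) follows from (5).

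Now take any strategy of player 1, and let $L$ be its worst-case value of $\mathcal L$. Fix $\varepsilon>0$ and set $U_1=L+\varepsilon$.

An opponent with $x=1$ can play any given $T$ actions and use drift zero afterwards. Against him, $\mathcal L=-h\sum_{t\le T}\delta^{t-1}\zeta_t\le L$. Hence $U_{T+1}\ge\varepsilon$ for every $T$ and every history.

Next let the opponent have deficit $\theta$ and use drift $\theta$ throughout. Since $U_t\ge\varepsilon$ and $\zeta_t$ is bounded, (6) applies. Also $V''$ is bounded on $[\varepsilon,\infty)$. By (8), each expectation in the sum in (7) is at most $O(h^3)$, uniformly over player 1's strategies. Therefore
$$U_1+\Gamma\le V(U_1)+O(h).$$
But $\Gamma\ge\theta-L$, so $V(L+\varepsilon)\ge\theta+\varepsilon-O(h)$. For small $h$ this forces $L+\varepsilon>C(\alpha)$. Both $\varepsilon$ and $\alpha$ were arbitrary. □

### 4.3 From two skill levels to all skill levels

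The lower bound used only two skill levels. To match it, a single betting rule must work against every level. The next lemma finds a rule whose hardest weak opponent is the very one for which it is optimal.

**Lemma 4.4.** *There is an $\alpha^*\in(\frac13,\frac12)$ such that, with $b=\sqrt{\alpha^*/2}$,*
$$V_\theta\big(C(\alpha^*)\big)\ge\theta\qquad\text{for every }\theta>0.$$

*Proof.* Fix $\kappa\in[2,3]$ and $b=1/\sqrt{2\kappa}$, and parametrize $\theta$ by $\alpha$ through (4). Define
$$F_\kappa(\alpha)=\alpha^{-1}\log(A/\theta).$$
For $u\le b$, we have $V_\theta(u)\ge\theta$ exactly when $u\ge be^{-F_\kappa(\alpha)}$. Also $C(1/\kappa)=be^{-F_\kappa(1/\kappa)}<b$. So it suffices to find $\kappa\in(2,3)$ such that $\alpha=1/\kappa$ is a global minimizer of $F_\kappa$.

In this proof primes denote derivatives in $\alpha$, with $\kappa$ fixed. Put
$$n=\frac zb=\frac1\alpha+\kappa(1-\alpha),\qquad g=\frac1{n^2+\kappa\chi},\qquad N=\kappa(1-\alpha)m(z)=\kappa^2(1-\alpha)\,\mathbb Eg.$$
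Then $F_\kappa=P-Q$, where
$$P=\frac1\alpha\log\frac n{n-1},\qquad Q=\frac{\log(1+\alpha N)}\alpha=\int_0^N\frac{dr}{1+r\alpha}.$$

We need two estimates. First, let $w=(1+\kappa)(1-\alpha)$. Since $n\ge1+w$, we have $n^2+\kappa\ge2w(1+\sqrt{1+\kappa})$. By (2),
$$N\le\frac{\kappa^2}{2(1+\kappa)(1+\sqrt{1+\kappa})}\le\frac38.$$
Second, let $r_0\in(0,\frac45)$ solve $r_0(\kappa+r_0)=\kappa$. Then
$$\frac n{n-1}=\frac{(1+(\kappa+r_0)\alpha)(1-r_0\alpha)}{(1+\kappa\alpha)(1-\alpha)},\qquad\text{so}\qquad P=\int_\kappa^{\kappa+r_0}\frac{dr}{1+r\alpha}+\int_{r_0}^1\frac{dr}{1-r\alpha}.$$
Thus $P$ is convex on $(0,1)$. For $\alpha\ge\frac13$,
$$P''\ge\int_{4/5}^1\frac{2r^2\,dr}{(1-r/3)^3}>\frac35.$$

[**Case 1**] $\alpha\le\frac13$. We show that $F_\kappa'<0$.

We have
$$\alpha^2P'=\frac{\alpha|n'|}{n(n-1)}-\log\frac n{n-1}.$$
At $\alpha=\frac13$ we have $\alpha|n'|=n-\kappa/3\le n-\frac23$, and the logarithm exceeds $1/(n-\frac12)$. Since $(n-\frac23)(n-\frac12)\le n(n-1)$ for $n\ge2$, we get $P'(\frac13)<0$. By convexity, $P'<0$ throughout this case.

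Next, $n^2\ge(3+2\kappa/3)^2\ge8\kappa$. Also $\kappa\alpha(1-2\alpha)\le\frac38$, so
$$\frac{\alpha|n'|}n=\frac{1+\kappa\alpha^2}{1+\kappa\alpha^2+\kappa\alpha(1-2\alpha)}\ge\frac8{11}.$$
Using $\mathbb Eg^2/\mathbb Eg\ge\mathbb Eg\ge1/(n^2+3\kappa)$, we obtain
$$\frac{N'}N\ge-\frac1{1-\alpha}+\frac{2n|n'|}{n^2+3\kappa}\ge-\frac32+6\Big(\frac8{11}\Big)^2>1.$$
Hence $Q'\ge(N'-N^2)/(1+\alpha N)>0$, and so $F_\kappa'<0$.

[**Case 2**] $\alpha\ge\frac13$. We show that $F_\kappa''>0$.

Since $n^2g\le1$,
$$\big((1-\alpha)g\big)''\le2g^2\big[(1-\alpha)(3n'^2-nn'')+2nn'\big].$$
The bracket, multiplied by $\alpha^4$, equals
$$\kappa^2\alpha^4(1-\alpha)-2\kappa\alpha(1-2\alpha)^2+1-3\alpha.$$
Because $\kappa^2\alpha^2(1-\alpha)\le\frac43\le2\kappa\alpha$, this is at most
$$\tfrac43\big(\alpha^2-(1-2\alpha)^2\big)+1-3\alpha=\tfrac13(3\alpha-1)(1-4\alpha)\le0.$$
So $N''\le0$, and
$$Q''=\frac{N''}{1+\alpha N}-\frac{\alpha N'^2+2NN'}{(1+\alpha N)^2}+\int_0^N\frac{2r^2\,dr}{(1+r\alpha)^3}\le\frac{N^2}\alpha+\frac23N^3<\frac12<P''.$$

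By the two cases, every critical point of $F_\kappa$ is a global minimizer. It remains to find a zero of the continuous function $\kappa\mapsto F_\kappa'(1/\kappa)$.

At $\kappa=3$ this function is negative, by Case 1. At $\kappa=2$ and $\alpha=\frac12$ we have $n=3$, $n'=-6$ and $z=\frac32$. Write $m=m(\frac32)$, which is at least $\frac2{15}$ by (2). The derivative of $m(z)$ in $\alpha$ is $2-11m$, so
$$\tfrac14F_2'(\tfrac12)=\frac12-\frac{2-11m}{4+2m}-\log\frac32+\log\Big(1+\frac m2\Big)\ge\frac38-\log\frac{45}{32}>0.$$
The first inequality holds because the expression increases in $m$. Thus there is a zero $\kappa\in(2,3)$, and we take $\alpha^*=1/\kappa$. □

### 4.4 A matching strategy

**Definition 4.5.** *Let $b=\sqrt{\alpha^*/2}$. The* bankroll strategy *starts from $U_1=\max\{C(\alpha^*),\frac14\}$. In round $t$ it plays the high stake with probability $\min(1,U_t/b)$, and the low stake otherwise.*

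**Proposition 4.6.** *The bankroll strategy has $\mathcal L\le U_1+O(h)$, uniformly over all skill levels and all allowed strategies of player 2.*

*Proof.* Since $|\zeta_t|\le U_t/(b\nu)$, the bankroll stays positive for small $h$. Let $M$ be a large constant, chosen in Case 3.

[**Case 1**] $\theta\le0$.

Positivity of the bankroll gives $\Gamma\ge-U_1$, so $\mathcal L\le U_1$.

[**Case 2**] $0<\theta\le M$.

As $V_\theta$ is increasing, the conditional expectation of $V_\theta(U_{t+1})$ is smallest when $\mu_t=\theta$. By (5) and (6), each expectation in the sum in (7) is therefore at least $-O(h^3)$. Lemma 4.4 gives
$$U_1+\Gamma\ge V_\theta(U_1)-O(h)\ge\theta-O(h).$$

[**Case 3**] $\theta>M$.

Let $\psi(u)=b/u$ for $u\le b$, and $\psi(u)=e^{1-u/b}$ for $u\ge b$. This function is decreasing and continuously differentiable, and
$$1-a(u)\le\tfrac14\psi,\qquad a(u)\psi'=-\psi/b,\qquad a(u)^2\psi''\le2\psi/b^2\quad(u\ne b).$$
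For small $h$, both $a$ and $\psi$ change by a factor of at most 2 between $U_t$ and $U_t+h\zeta_t$. So for a constant $K$ independent of $\theta$ and $h$,
$$\psi(U_{t+1})\le\psi(U_t+h\zeta_t)\le\psi(U_t)\,(1-h\xi_t/b+Kh^2).$$
Taking expectations and summing over $t$ gives
$$h^2(\theta/b-K)\sum_t\mathbb E\psi(U_t)\le\psi(U_1)\le4b.$$
If $M>Kb$, it follows that
$$\mathcal L\le\theta\,\langle1-a_t\rangle\le\frac{b^2\theta}{\theta-Kb}.$$
Since $b^2<\frac14$, we can choose $M$ so that this is at most $\frac14\le U_1$ for all $\theta>M$. □

*Proof of Theorem 4.1.* By (3), $U_1\le c^*$. Propositions 4.3 and 4.6 therefore match. □

The two propositions also force $U_1=c^*$. Since $c^*>\frac14$, this means that $\alpha^*$ maximizes $C$. The second bound in (3) then gives $c^*<0.35$.

### 4.5 Larger games

Now let the game be any finite zero-sum game with $d$ columns. In the model of [Archibald and Shoham, 2011], skill $x\in[1/d,1]$ forces every column to have probability at least $\beta=(1-x)/(d-1)$. We index skill by this floor $\beta$.

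**Theorem 4.7.** *Suppose there are $0<\beta^*<\beta_1\le1/d$ and mixed actions $p^0,p^1$ of player 1 such that:*

1. *$p^0$ pays the same amount $\bar v$ against every column, and is a safety strategy for $\beta\le\beta^*$;*
2. *$p^1$ has nonconstant payoffs, and is a safety strategy for $\beta^*\le\beta\le\beta_1$;*
3. *every safety strategy at $\beta^*$ has the same payoffs as a mixture of $p^0$ and $p^1$.*

*Let $y^*$ be optimal for player 2 at $\beta^*$. Let $\sigma$ be the standard deviation of the expected payoff of $p^1$ against a column drawn from $y^*$. Then the price of hustling, restricted to $\beta\in[0,\beta_1]$, is $(c^*+o(1))\sigma\sqrt{1-\delta}$. In particular, this is a lower bound on the unrestricted price.*

*Proof.* Subtract $\bar v$ from all payoffs and divide by $\sigma$. Identify mixed actions with their payoff vectors $g\in\mathbb R^d$, and let $g^1$ be the vector of $p^1$. At floor $\beta$, the vector $g$ guarantees
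$$\underline v_\beta(g)=\beta\sum_jg_j+(1-d\beta)\min_jg_j.$$
Define the deficit by $h\theta=\underline v_\beta(g^1)$. The right side is affine and strictly increasing in $\beta$, and vanishes at $\beta^*$. For $\beta\le\beta_1$ the value of the game is $h\theta^+$.

For the upper bound, let $\xi_t$ be the entry of $g^1$ in the column played, and use the bankroll strategy to mix $p^1$ with $p^0$. Cases 1 and 3 of Proposition 4.6 use only that $\xi_t$ is bounded and has conditional mean at least $h\theta$. In Case 2, the stochastically smallest allowed law of $\xi_t$ puts all free probability on a minimizing column. That law has mean $h\theta$ and second moment $1+O(h)$, as required.

For the lower bound, let $g$ be player 1's averaged payoff vector in round $t$, and let $\zeta_t$ be its entry in the column played. Since $g\cdot y^*\le0$ always, a perfect opponent who continues with $y^*$ again forces $U_t\ge\varepsilon$. It remains to give the opponent of deficit $\theta$ a mixed action that makes the conditional expectation of (6) at most $O(h^3)$.

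Write $g=ag^1+e$, where $ag^1$ is the nearest point of the segment $[0,g^1]$. Assumption 3 and the error bound for linear inequalities [Hoffman, 1952] give a constant $\eta>0$ with
$$\underline v_{\beta^*}(g)\le-\eta|e|.$$
(That bound says that the distance to the solution set of a fixed feasible system is at most a constant times the largest violation.)

Write $y^*=\beta^*\mathbf 1+(1-d\beta^*)w$ with $w$ a distribution, and put $\tilde y=\beta\mathbf 1+(1-d\beta)w$. Then $\tilde y-y^*=O(h)$. Since $w$ is supported on minimizers of $g^1$, we have $g^1\cdot(\tilde y-y^*)=h\theta$. Hence
$$g\cdot\tilde y\le ah\theta+O(h|e|).$$
A best response $\hat y$ to $g$ at floor $\beta$ satisfies $g\cdot\hat y\le-\eta|e|+O(h)$. Let the opponent play $(1-Mh)\tilde y+Mh\hat y$ for a constant $M$. Conditionally on the past, and with $K$ independent of $M$,
$$\mathbb E\zeta_t\le h\big(a\theta+(K-M\eta)|e|\big)+O(h^2),\qquad \mathbb E\zeta_t^2\ge a^2-K|e|-O(h).$$
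On $[\varepsilon,\infty)$ both $V'$ and $V''$ are bounded, and $V'\ge1$. For large $M$, the terms in $|e|$ therefore make a nonpositive total contribution to (6). Inequality (8) handles the other terms, and the proof ends as in Proposition 4.3. □

The assumptions hold whenever player 2's optimal strategy $y^*$ at perfect skill is unique, is completely mixed, and has a unique least likely column $j$. To see this, take $\beta^*=y^*_j$. Any optimal strategy of player 1 at perfect skill serves as $p^0$. A safety vector at $\beta^*$ has $y^*$ as a best response, so it is a nonnegative multiple of $\mathbf 1_{\{j\}}-\beta^*\mathbf 1$. These vectors form a segment. The value is piecewise linear in $\beta$, and by uniqueness it rises beyond $\beta^*$. So the far end of the segment is nonzero and serves as $p^1$ on some interval $[\beta^*,\beta_1]$.

## 5 When hustling pays

We return to $2\times2$ games and allow any low stake. The *naive strategy* plays the high stake in the first round, and afterwards exactly when the observed frequency of $R$ is at most $q$. In our notation,
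$$a_t=1\{X_t\ge0\},\qquad X_t=h(\xi_1+\dots+\xi_{t-1}).$$
Archibald and Shoham [2011] showed that it can be exploited forever in game (a). We will see that it is asymptotically optimal in game (b), and that no strategy neutralizes hustling in game (c).

Let $\varphi$ be the golden ratio, and put $c^\circ=\varphi^{-5/2}/\sqrt2\approx0.212$.

**Theorem 5.1.** *Consider a $2\times2$ game with a threshold, and let $\delta\to1$.*

1. *$H^\circ(\delta)\le(c^\circ+o(1))\sigma\sqrt{1-\delta}$, with equality if $s_0>0$.*
2. *If $s_1\le2s_0$, then $H(\delta)=(c^\circ+o(1))\sigma\sqrt{1-\delta}$, and the naive strategy attains this.*
3. *If $s_1>2s_0$, then $\liminf H(\delta)/(\sigma\sqrt{1-\delta})>c^\circ$.*

*Hence $H(\delta)-H^\circ(\delta)=o(\sqrt{1-\delta})$ if and only if $s_1\le2s_0$.*

### 5.1 Preliminaries

The condition $s_1\le2s_0$ is the same as $\rho\ge1$.

Brownian motion with drift $\theta$, observed at an independent exponential time of mean one, has density
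$$r_\theta(w)=\frac{\exp\big(\theta w-|w|\sqrt{\theta^2+2}\big)}{\sqrt{\theta^2+2}}.$$
In particular $|\theta|\,r_\theta\le1$. The probability that its sign is opposite to that of $\theta$, multiplied by $|\theta|$, is
$$\ell(\theta)=|\theta|\int_0^\infty e^{-\tau}\Phi(-|\theta|\sqrt\tau)\,d\tau=\frac{|\theta|}2\left(1-\frac{|\theta|}{\sqrt{\theta^2+2}}\right),$$
where $\Phi$ is the standard normal distribution function. Differentiation shows that $\ell$ has maximum $c^\circ$, attained at $\theta^2=2/\varphi$.

### 5.2 A guarantee for the naive strategy

**Lemma 5.2.** *The naive strategy has $\mathcal L\le c^\circ+o(1)$ uniformly over stationary opponents. If $\rho\ge1$, this holds uniformly over all opponents.*

*Proof.* The summand in (1) is nondecreasing in $\theta$, so for a stationary opponent we may replace $\theta$ by his drift. We may thus assume that $\mu_t\equiv\theta$ or that $\rho\ge1$. In either case,
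$$\mathcal L\le\big\langle|\theta|a_t-(\mu_t-\theta)\big\rangle\quad\text{if }\theta\le0,\qquad \mathcal L\le\theta\,\langle1-a_t\rangle\quad\text{if }\theta>0.$$

For $\theta\le0$ we use the following observation. Suppose $f\ge0$ is 1-Lipschitz and, when $\mu_t=\theta$,
$$\mathbb E[\delta f(X_{t+1})\mid\text{past}]-f(X_t)\le-h^2|\theta|a_t+Kh^3. \tag{9}$$
Raising the drift from $\theta$ to $\mu_t$ adds at most $h^2(\mu_t-\theta)$ to the left side. Multiplying by $\delta^{t-1}$ and summing then gives $\mathcal L\le f(0)+Kh$.

Fix a small $\varepsilon>0$ and a large $M$.

[**Case 1**] $-M\le\theta\le0$.

Let $\omega$ be smooth and nondecreasing, equal to 0 below $-\varepsilon$ and to 1 above 0. Put
$$f(w)=|\theta|\int\omega(w+w')\,r_\theta(w')\,dw'.$$
Then $f=|\theta|\omega+\theta f'+\frac12f''$, and its first three derivatives are bounded uniformly in $|\theta|\le M$. Taylor's theorem gives (9). Since $|\theta|r_\theta\le1$, we have $0\le f'\le1$ and $f(0)\le\ell(\theta)+\varepsilon$. So $\mathcal L\le c^\circ+\varepsilon+O(h)$.

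[**Case 2**] $0<\theta\le M$.

Use the reflection $w\mapsto f(-w)$ of the function for $-\theta$. It satisfies (9) with $1-a_t$ in place of $a_t$. It is nonincreasing, so a larger drift only lowers the left side. The same bound follows.

[**Case 3**] $\theta<-M$.

Put $\gamma=8\nu^2|\theta|$. The range of $\xi_t$ has length $1/\nu$, so Hoeffding's lemma gives $\mathbb Ee^{\gamma h\xi_t}\le1$ under drift $\theta$. Let $\Psi(r)=r$ for $r\le1$ and $\Psi(r)=1+\log r$ for $r\ge1$, and take
$$f(w)=\gamma^{-1}\,\Psi\big(e^{\gamma(w+h/\nu)}\big).$$
This function is nonnegative and 1-Lipschitz. Since $\Psi$ is concave and increasing, the expected change in $f$ under drift $\theta$ is nonpositive. When $X_t\ge0$ the change is exactly $-h^2|\theta|$, because $f$ has slope one on $[-h/\nu,\infty)$. So (9) holds with $K=0$, and $\mathcal L\le1/(8\nu^2M)+h/\nu$.

[**Case 4**] $\theta>M$.

The Azuma–Hoeffding inequality gives $\Pr(X_{t+1}<0)\le e^{-2t\nu^2h^2\theta^2}$. Summing over $t\ge1$ gives $\mathcal L\le1/(2\nu^2M)$.

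Choose $M$ so that the last two cases give less than $c^\circ$ for small $h$. Then let $h\to0$ and $\varepsilon\to0$. □

### 5.3 Hustling a nearly optimal player

A strategy that is nearly optimal against stationary opponents must behave like the naive one. When $\rho<1$, this is enough for a hustler to exploit it.

*Proof of Theorem 5.1.* Lemma 5.2 gives all the upper bounds. If $s_0=0$, part 3 follows from Theorem 4.1, since $c^*>\frac14>c^\circ$. Assume from now on that $s_0>0$, so that $a_t\in[0,1]$.

Let $\mathbb E_0$ refer to drift zero. Relative to drift zero, an opponent with $|\mu_t|\le K$ has likelihood ratio
$$\Lambda_t=\prod_{i<t}(1+h\mu_i\xi_i),\qquad\text{with}\qquad\mathbb E_0\Lambda_t^2\le e^{K^2h^2t}. \tag{10}$$

Set $\theta=\sqrt{2/\varphi}$. Consider the two opponents whose deficit and constant drift both equal $\pm\theta$, and let $\Lambda_t^\pm$ be their likelihood ratios. For any strategy of player 1, the average of her two values of $\mathcal L$ is
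$$\frac\theta2\big\langle\min(\Lambda_t^+,\Lambda_t^-)\big\rangle+\frac\theta2\Big\langle|\Lambda_t^+-\Lambda_t^-|\cdot\big|a_t-1\{\Lambda_t^+\ge\Lambda_t^-\}\big|\Big\rangle, \tag{11}$$
with expectations taken under $\mathbb E_0$.

Regard each discounted average as an integral over $\tau>0$, with $t=\lceil\tau/h^2\rceil$. For fixed $\tau$, expanding $\log\Lambda_t^\pm$ and applying the law of large numbers and the central limit theorem gives
$$(X_t,\Lambda_t^+,\Lambda_t^-)\Rightarrow\big(Z,\ e^{\theta Z-\theta^2\tau/2},\ e^{-\theta Z-\theta^2\tau/2}\big),\qquad Z\sim\mathcal N(0,\tau). \tag{12}$$
By (10) the ratios are uniformly integrable, so $\mathbb E_0\min(\Lambda_t^+,\Lambda_t^-)\to2\Phi(-\theta\sqrt\tau)$. By dominated convergence, the first term of (11) tends to $\ell(\theta)=c^\circ$. The second term is nonnegative. This proves parts 1 and 2.

For part 3, let $\rho<1$. Suppose that along some sequence $h\to0$ there are strategies whose worst-case $\mathcal L$ tends to $c^\circ$. Then the second term of (11) tends to zero. Along a subsequence, its integrand tends to zero for almost every $\tau$. Since $Z\ne0$ almost surely, (12) implies that for those $\tau$,
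$$\mathbb E_0\big|a_t-1\{X_t\ge0\}\big|\to0.$$
By (10), Cauchy–Schwarz and dominated convergence,
$$\big\langle\,|a_t-1\{X_t\ge0\}|\,\big\rangle\to0 \tag{13}$$
against any opponent with uniformly bounded drift who ignores player 1's actions.

Now fix a large $M$ and consider the following hustler. He has deficit $-M$. He plays at full strength, $\mu_t=-M$, when $X_t\ge0$. He misses on purpose, with $\mu_t=M^2$, when $X_t<0$.

Since $X_t\mu_t\le0$, we have $\mathbb EX_{t+1}^2\le th^2(1+O(h))$. Summation by parts gives
$$\langle\mu_t\rangle=\langle X_{t+1}\rangle\le\langle X_{t+1}^2\rangle^{1/2}\le1+o(1).$$
Let $p=\langle1\{X_t\ge0\}\rangle$. Then
$$(M^2+M)(1-p)=\langle\mu_t+M\rangle\le M+1+o(1),$$
so $p\ge1-1/M-o(1)$. By (1) and (13),
$$\mathcal L=Mp-\rho\,\langle\mu_t+M\rangle+o(1)\ge M-1-\rho(M+1)-o(1).$$
As $\rho<1$, we can choose $M$ so that $M-1-\rho(M+1)>1$. This contradicts the assumption that the worst case tends to $c^\circ$. □

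## 6 Related work

The skill model, the threshold $q$ and the naive strategy come from [Archibald and Shoham, 2011]. Square-root error terms and the normal distribution are familiar in repeated games of incomplete information [Aumann and Maschler, 1995; Mertens and Zamir, 1976]. In those games the private information concerns payoffs, whereas here it concerns which mixed actions are available.

The closest sharp results are in prediction with expert advice. Cover [1965] solved the two-expert problem with a fixed horizon. Gravin *et al.* [2016] solved it with a geometric horizon, where the constant is $1/(2\sqrt2)\approx0.354$. Applied to the two safety strategies, their algorithm guarantees a loss of about $0.354\,(s_1-s_0)q\sqrt{1-\delta}$, and $(s_1-s_0)q>\sigma$. Theorem 4.1 and part 2 of Theorem 5.1 improve strictly on this guarantee. This is possible because our benchmark is the value at the true skill, rather than the best action in hindsight. Andoni and Panigrahy [2013] derive exact regret trade-offs from a Hermite equation when past payoffs are discounted. Kamble *et al.* [2016] approximate guarantees in discounted games with vector payoffs by dynamic programming. Bilodeau *et al.* [2023] study adversaries confined to an unknown convex set, and obtain optimal rates for ordinary regret.

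Risking only an initial allowance plus past winnings is the principle behind safe opponent exploitation [McCracken and Bowling, 2004; Ganzfried and Sandholm, 2015]. Proportional betting and the power-law part of $V_\theta$ go back to [Kelly, 1956; Merton, 1969], and versions with leverage limits appear in [Grossman and Vila, 1992]. We borrow these ideas. Our contribution is to show that one such rule is asymptotically minimax over all skill levels, with the constant $c^*$. The two-point argument behind $c^\circ$ is classical (see, e.g., [Vogel, 1960]), and we use that constant only as a baseline.

Ahmadi *et al.* [2026] also measure deception by comparing adaptive play with a fixed mixed action. They compute deceptive strategies against given count-based learners, including follow-the-leader. In Theorem 5.1 the learner is chosen optimally, so the gain from deception when $s_1>2s_0$ cannot be removed by a better learning rule.

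## 7 Conclusion

For $2\times2$ games with a threshold and a low stake of zero, we determined the leading term of the least discounted loss that a player can guarantee against unknown skill. A capped proportional betting rule attains it. For all $2\times2$ games with a threshold, hustling adds to the leading term exactly when the stake more than doubles.

Two cases remain open. When $0<2s_0<s_1$, we have shown that the price exceeds the stationary price, but we have not found its constant. In larger games, Theorem 4.7 treats only the highest skill threshold. At lower thresholds several columns can be constrained at once, and an opponent may use some of them to disguise his control over the others.
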